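\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\bU}{\mathbf{U}}
\allowdisplaybreaks

\title{Noisy Random Search Turns a Wide Linear Hidden Layer\\ into a Preconditioner for Model-Free LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a linear neural network can reduce the number of cost evaluations that random search needs to solve a linear quadratic regulator (LQR) problem. The state is measured through an unknown invertible matrix with unit norm and squared condition number at most $\chi$. The evaluations carry independent noise whose variance is positive at the optimum. The feedback is a linear network with one hidden layer of width $\tilde O(\chi)$, started from an imbalanced factorization of any stabilizing gain. We prove that plain isotropic random search, with a two-stage schedule, reaches accuracy $\varepsilon$ with high probability in $\tilde O(\chi^3+\varepsilon^{-3/2})$ evaluations, all at stabilizing gains. Without the hidden layer, there is a two-state plant on which the last iterate of the same algorithm needs $\Omega(\chi\,\varepsilon^{-3/2})$ evaluations. This lower bound holds for every deterministic schedule, if costs must stay bounded and the failure probability must be below a fixed power of $\varepsilon$. The saving arises because random search breaks the conservation law of the gradient flow. The Gram matrix of the first layer is driven close to a multiple of the inverse output covariance at the optimum, which is the preconditioner of the natural policy gradient.
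\end{abstract}

\section{Introduction}

In model-free control design, a feedback law is improved using only what an oracle reports about its cost. The simplest method is random search: perturb the parameters in a random direction and in the opposite one, compare the two noisy costs, and move towards the better one \cite{spall92,nesterov,mania}. The linear quadratic regulator (LQR) is the standard test of such methods. Although its cost is not convex, random search is known to converge to the optimal gain from any stabilizing one \cite{fazel,malik,mohammadi}. The number of queries depends on the conditioning of the measured signals. The natural policy gradient compensates for poor conditioning, but it uses their covariance, which a scalar oracle does not report.

A separate line of work studies what happens when a matrix is trained as a product of layers. The factorization acts as a preconditioner \cite{arora}, and the convergence rate of the gradient flow depends on a conserved imbalance between the layers \cite{min}. De Oliveira, Siami and Sontag \cite{source} carried this theory over to the LQR problem. They established the conservation law, convergence to the optimum from almost every stabilizing initialization with one hidden layer, and acceleration by imbalance for scalar plants. Later work treats global exponential rates \cite{wafi,zhangpeyre}, general analytic costs \cite{jatkar}, ReLU feedback for scalar plants \cite{uribe}, and stochastic gradient descent for linear networks \cite{nguegnang}. These results do not decide whether the network saves queries. A faster flow can also be obtained from a larger learning rate, and an estimated gradient does not respect the conservation law. The question of sample complexity is left open in \cite{source}, where it is described as necessary for judging whether overparameterization is useful in practice.

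This paper shows that a hidden layer can save queries, by an unbounded factor, and that the failure of the conservation law is the cause. Oracle noise makes the weights diffuse, which enlarges their Gram matrices equally in all directions. The perturbations used to estimate the gradient shrink the same matrices at a rate proportional to the curvature of the cost. The two effects balance when each Gram matrix is inversely proportional to the curvature seen by its layer. For the first layer, this is the preconditioner of the natural policy gradient at the optimum.

More precisely, let $\chi$ bound the squared condition number of the sensor matrix. Theorem \ref{thm:main} shows that a network of width $\tilde O(\chi)$, suitably initialized, acquires this preconditioner in $\tilde O(\chi^3)$ queries and then reaches accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-3/2})$ more. Theorem \ref{thm:lower} gives a plant on which the last iterate of the same algorithm without a hidden layer needs $\Omega(\chi\varepsilon^{-3/2})$ queries for the same high-probability guarantee, under any deterministic schedule. At $\chi=\varepsilon^{-1/2}$ the two counts are $\tilde O(\varepsilon^{-3/2})$ and $\Omega(\varepsilon^{-2})$. We know of no earlier separation in query complexity between factorized and unfactorized feedback.

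Several ingredients have precedents. The exponent $3/2$ is the classical one for symmetric differences \cite{spall92}, and it can be improved with higher-order differences \cite{fabian} or with access to trajectories \cite{moghaddam}. Perturbing the weights is known to penalize the trace of the Hessian \cite{orvieto,flat}. Gradient noise is known to move conserved quantities and to select among equivalent minimizers \cite{kunin,liwangarora,ziyin}. Conditioning can also be addressed by algorithms designed for that purpose, which estimate a Hessian, adapt the sampling covariance, or normalize the observations \cite{spall00,hansen,mania}. The contribution here is to prove that the unmodified algorithm obtains a preconditioner from the architecture, to identify it, and to quantify the saving.

Section \ref{sec:background} reviews the LQR cost and the overparameterized gradient flow. Section \ref{sec:main} defines the model-free algorithm and states the main result. Section \ref{sec:example} studies a two-state example and gives the lower bound, and Section \ref{sec:conclusions} concludes. The proofs of the new results are in the appendix.

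\section{Theoretical background}
\label{sec:background}

We write $|\cdot|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order.

\subsection{The LQR problem with an unknown sensor matrix}

Consider
\[
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=Ky,
\]
with $x,y\in\R^n$, $u\in\R^m$, and $(A,B)$ stabilizable. As in the general formulation of \cite{source}, the matrix $C$ is square and invertible. We assume
\begin{equation}\label{eq:chi}
\|C\|=1,\qquad \|C^{-1}\|^2\le\chi
\end{equation}
for a known integer $\chi$. A large $\chi$ describes sensors that are badly scaled or nearly redundant.

Let $Q$, $R$ and $\Sigma_0=\E[x(0)x(0)^\top]$ be positive definite. The cost $\E\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$ depends on $K$ through the state gain $F=KC$. If $A_F=A+BF$ is Hurwitz, it equals
\[
J(K)=j(F)=\tr(P_F\Sigma_0),\qquad A_F^\top P_F+P_FA_F+Q+F^\top RF=0,
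\]
and otherwise it is infinite. Let $L_F$ solve $A_FL_F+L_FA_F^\top+\Sigma_0=0$. The following facts are standard \cite{fatkhullin,mohammadi}.

\begin{proposition}\label{prop:lqr}
The function $j$ is smooth on the open set of stabilizing gains and has compact sublevel sets. Its gradient is $\nabla j(F)=2(B^\top P_F+RF)L_F$, and its only critical point is the optimal gain $F_*$.
\end{proposition}

Put $J_*=j(F_*)$, $L_*=L_{F_*}$ and $L_y=CL_*C^\top$. The last matrix is the integrated output covariance of the optimal closed loop. Both $B^\top P_F+RF$ and the derivative of $P_F$ vanish at $F_*$. Hence the Hessians of $j$ and $J$ at the optimum are
\begin{equation}\label{eq:hess}
\nabla^2j(F_*)[E]=2REL_*,\qquad \mathcal H[E]=2REL_y .
\end{equation}
They are positive definite. By compactness, on each sublevel set the three quantities
\begin{equation}\label{eq:pl}
j(F)-J_*,\qquad |F-F_*|^2,\qquad |\nabla j(F)|^2
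\end{equation}
are within constant factors of one another. These factors do not involve $C$, whereas the condition number of $\mathcal H$ is of order $\|C^{-1}\|^2$.

\subsection{Overparameterization and its preconditioner}

A linear network with one hidden layer of width $\kappa$ represents the gain as $K=K_2K_1$, with $K_1\in\R^{\kappa\times n}$ and $K_2\in\R^{m\times\kappa}$. Along the gradient flow of $J(K_2K_1)$, the imbalance $K_1K_1^\top-K_2^\top K_2$ is constant \cite{source}, and
\begin{equation}\label{eq:precond}
\dot K=-\mathcal P[\nabla J(K)],\qquad \mathcal P[G]=G\,K_1^\top K_1+K_2K_2^\top G .
\end{equation}
The operator $\mathcal P$ has a second meaning in the model-free setting. If the weights receive a small isotropic perturbation, then to first order $K$ receives a perturbation with covariance proportional to $\mathcal P$. The hidden layer therefore shapes the queries as well as the steps. For comparison, the natural policy gradient is $\nabla J(K)(CL_FC^\top)^{-1}$ \cite{fazel}.

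\section{Model-free training with a single hidden layer}
\label{sec:main}

Fix $J_0\ge J_*$, an upper bound on the initial cost, and let $\Sset=\{F:j(F)\le J_0+1\}$.

\begin{definition}\label{def:oracle}
A query at a gain $K$ with $F=KC\in\Sset$ returns $J(K)+\zeta$. The noise $\zeta$ is drawn independently at each query, from a law that depends only on $F$. There are constants $\sigma,\bar\sigma>0$ such that
\[
\E\zeta=0,\qquad \|\zeta\|_{L^q}\le\bar\sigma q\quad(q\ge2),\qquad |\E\zeta^2-\sigma^2|\le\bar\sigma^2|F-F_*| .
\]
Nothing is assumed about queries outside $\Sset$.
\end{definition}

This includes additive Gaussian noise. It also includes the cost $x(0)^\top P_Fx(0)$ of one infinite-horizon experiment with $x(0)\sim\mathcal N(0,\Sigma_0)$, whose variance is $2\tr((P_F\Sigma_0)^2)$.

\begin{definition}\label{def:search}
One step of \emph{random search} on parameters $W$, with learning rate $\eta$ and radius $r$, draws an array $\bU$ of independent standard Gaussians, obtains the oracle values $\hat J_\pm$ at $W\pm r\bU$, and sets
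\[
W^+=W-\eta\,\frac{\hat J_+-\hat J_-}{2r}\,\bU .
\]
The search is \emph{direct} if $W=K$ and \emph{overparameterized} if $W=(K_1,K_2)$.
\end{definition}

\subsection{The failure of the conservation law}

The following informal computation explains the result. Its precise version is Lemma \ref{lem:step} in the appendix. Near the optimum, one step changes the Gram matrix of the first layer, on average, by approximately
\[
\frac{\kappa\eta^2\sigma^2}{2r^2}\,I\;-\;2\eta r^2\tr(R)\,\bigl(K_1^\top K_1L_y+L_yK_1^\top K_1\bigr).
\]
The first term is the variance of the step, summed over the $\kappa$ hidden neurons. The second appears because both layers are perturbed at once, so that a large first layer amplifies the perturbation of the second and raises the average cost. Neither term is present in the gradient flow. They cancel when
\[
K_1^\top K_1=\frac{\kappa\eta\sigma^2}{8r^4\tr R}\,L_y^{-1}.
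\]

\subsection{Convergence and query complexity}

We consider initializations that satisfy, for some fixed $b_0\ge1$,
\begin{equation}\label{eq:init}
J(K_2K_1)\le J_0,\qquad b_0^{-1}\sqrt\kappa\,I\preceq K_2K_2^\top\preceq b_0\sqrt\kappa\,I,\qquad \|K_1C\|^2\le b_0\sqrt\kappa .
\end{equation}
For large $\kappa$, every gain $K^0$ with $J(K^0)\le J_0$ has such a factorization, and no model is needed to find it:
\begin{equation}\label{eq:example-init}
K_2=\kappa^{1/4}\begin{bmatrix}I_m&0\end{bmatrix},\qquad K_1=\kappa^{-1/4}\begin{bmatrix}K^0\\0\end{bmatrix}.
\end{equation}

A \emph{plant constant} is a positive number that depends only on $A,B,Q,R,\Sigma_0,J_0,\sigma,\bar\sigma$ and $b_0$. In particular, it does not depend on $C$ or $\chi$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide plant constants, and $\tilde O(\cdot)$ also hides powers of $\log(\chi/(\varepsilon\delta))$, where $\delta$ is the failure probability.

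The width and the schedule are set by $\chi$, the accuracy $\varepsilon$, and one integer $\nu$. Take $\kappa=\nu^5\chi$. Stage $i\in\{1,2\}$ consists of $T_i$ steps with $r^2=p_i/\sqrt\kappa$ and $\eta=\tau_ir^2$, where
\begin{equation}\label{eq:schedule}
\begin{aligned}
p_1&=\nu^{-2}, & \tau_1&=\nu^{-7}\chi^{-1}, & T_1&=\nu^{17}\chi^3,\\
p_2&=\nu^{-2}\sqrt\varepsilon, & \tau_2&=\nu^{-2}\varepsilon, & T_2&=\lceil\nu^5\varepsilon^{-3/2}\rceil .
\end{aligned}
\end{equation}
The weights are not reset or rescaled between the stages.

\begin{theorem}\label{thm:main}
There are an absolute constant $c_0\ge1$ and plant constants $\nu_0,c$ with the following property. Let $C$ satisfy \eqref{eq:chi}, let $\varepsilon,\delta\in(0,1/2]$, and let $\nu\ge\nu_0\log^{c_0}(\chi/(\varepsilon\delta))$. Run overparameterized random search with the oracle of Definition \ref{def:oracle}, width $\kappa=\nu^5\chi$ and schedule \eqref{eq:schedule}, from any initialization satisfying \eqref{eq:init}. Then, with probability at least $1-\delta$:
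\begin{enumerate}
\item every iterate and every queried gain is stabilizing and has cost at most $J_0+1$;
\item the last iterate satisfies $J(K_2K_1)-J_*\le\varepsilon$;
\item throughout the second stage, $(1-c/\nu)G_1\preceq K_1^\top K_1\preceq(1+c/\nu)G_1$ and $(1-c/\nu)G_2\preceq K_2K_2^\top\preceq(1+c/\nu)G_2$, where
\[
G_1=\frac{\sigma^2\sqrt\kappa}{8\tr R}\,L_y^{-1},\qquad G_2=\frac{\sigma^2\sqrt\kappa}{8\tr L_y}\,R^{-1}.
\]
\end{enumerate}
For the smallest admissible $\nu$, the number of queries is $\tilde O(\chi^3+\varepsilon^{-3/2})$.
\end{theorem}

The matrices $G_1$ and $G_2$ do not depend on the initialization, so the initial imbalance has no lasting effect on $\mathcal P$. By item 3, the first term of \eqref{eq:precond} becomes approximately a multiple of $\nabla J\,L_y^{-1}$, the natural gradient in the metric of the optimal closed loop. The whole operator is comparable to the preconditioner of Newton's method.

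\begin{corollary}\label{cor:newton}
On the event of Theorem \ref{thm:main}, throughout the second stage, the ratio between the largest and the smallest eigenvalue of $\mathcal P\mathcal H$ is at most
\[
\frac{1+c/\nu}{1-c/\nu}\cdot\frac{\tr R+\lambda_{\max}(R)}{\lambda_{\min}(R)} .
\]
If $R$ is a multiple of the identity, the second factor is $m+1$ for every $A,B,C,Q$ and $\Sigma_0$.
\end{corollary}

\begin{remark}
The exact gradient flow started at \eqref{eq:example-init} leaves all but $m$ hidden neurons at zero. Thus $K_1$ has rank at most $m$ at all times, and if $m<n$ the flow never satisfies item 3.
\end{remark}

\begin{remark}\label{rem:general}
Items 1 and 2 are not specific to control. The cost bounds hold for any smooth $j$ on an open set of matrices that has compact sublevel sets and a single critical point, with positive definite Hessian $(h_{ab,cd})$. The proof is unchanged, except that the matrices in \eqref{eq:H} become the partial traces $(H_1)_{bd}=\sum_ah_{ab,ad}$ and $(H_2)_{ac}=\sum_{b,d}h_{ab,cd}(C^\top C)_{bd}$.
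\end{remark}

\section{Analysis of a two-state example without a hidden layer}
\label{sec:example}

To attribute the bound of Theorem \ref{thm:main} to the hidden layer, one must show that a better schedule for direct search cannot match it. Consider
\begin{equation}\label{eq:plant}
A=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\\0&\chi^{-1/2}\end{bmatrix},\quad Q=\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad \Sigma_0=\begin{bmatrix}2&1\\1&2\end{bmatrix},
\end{equation}
with $R=1$, initial gain $K^0=[-1\ \ 0]$, and oracle noise $\mathcal N(0,\sigma^2)$. The optimal state gain is $F_*=[-1\ \ {-1}]$. Writing $F=F_*+[e\ \ w]$, the loop is stable for $e<1$, and
\begin{equation}\label{eq:gap}
j(F)-J_*=\frac{e^2+w^2}{1-e}-\frac{e^2w}{(1-e)(2-e)} .
\end{equation}
The initial point is $(e,w)=(0,1)$ for every $\chi$.

Three requirements compete here. The last term of \eqref{eq:gap} converts perturbations of $e$ into a bias of order $r^2$ in $w$, which suggests $r^2\lesssim\sqrt\varepsilon$. The noise suggests $\eta/r^2\lesssim\varepsilon$. Finally, $w$ contracts only at rate $\eta/\chi$. The next theorem shows that varying $\eta$ and $r$ in time does not avoid the resulting cost.

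\begin{theorem}\label{thm:lower}
Fix $\sigma>0$ and $\bar J>J(K^0)$ in example \eqref{eq:plant}. There are positive constants $c_*,q_*,\varepsilon_0,\chi_0$, depending only on $\sigma$ and $\bar J$, with the following property. Let $\chi\ge\chi_0$, $0<\varepsilon\le\varepsilon_0$ and $T\le c_*\chi\varepsilon^{-3/2}$. Run $T$ steps of direct random search from $K^0$, with any deterministic positive sequences $\eta_k$ and $r_k$. Then, with probability at least $\varepsilon^{q_*}$, either some iterate or queried gain has cost above $\bar J$, or the last iterate has $J(K)-J_*>\varepsilon$.
\end{theorem}

The sequences may be chosen with full knowledge of the plant, of $\varepsilon$ and of $T$. Taking $\delta=\varepsilon^{q_*+1}$ in Theorem \ref{thm:main} costs only logarithmic factors, which gives the separation.

\begin{corollary}\label{cor:sep}
In example \eqref{eq:plant}, let $\bar J=J(K^0)+1$. Require that, with probability at least $1-\varepsilon^{q_*+1}$, all iterates and queries have cost at most $\bar J$ and the last iterate is $\varepsilon$-optimal. For small $\varepsilon$ and $\chi_0\le\chi\le\varepsilon^{-1/2}$, overparameterized random search meets this requirement with $\tilde O(\varepsilon^{-3/2})$ queries. Direct random search with any deterministic schedule needs $\Omega(\chi\varepsilon^{-3/2})$.
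\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

This paper studied an overparameterized LQR formulation trained from noisy cost values. Section \ref{sec:main} showed that random search drives a wide hidden layer to Gram matrices determined by the plant, and that these precondition the problem almost as well as Newton's method when $m$ is small and $R$ is well conditioned. Section \ref{sec:example} showed that the resulting saving cannot be obtained by rescheduling the same algorithm without the hidden layer.

The results have several limits. The powers of $\nu$ were not optimized and are too large to serve as tuning rules, and we do not claim that the term $\chi^3$ is sharp. The lower bound concerns the last iterate of direct random search at high confidence; it does not apply to methods that adapt their sampling distribution explicitly. It remains open whether a width independent of $\chi$ suffices, and which preconditioners are selected by deeper or nonlinear networks.

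\appendix

\section{Two Auxiliary Lemmas}

\begin{lemma}\label{lem:mart}
Let $d_0,\dots,d_{T-1}$ be real martingale differences with $|d_k|\le x_kZ_k$. Suppose that $x_k\in[0,\bar x]$ is known before step $k$, that $\bar x$ is deterministic, and that $\|Z_k\|_{L^q}\le b$ for some $q\ge\max(2,\log T)$. Then, with probability at least $1-T\mathrm e^{-q}$,
\[
\Bigl|\sum_kd_k\Bigr|\le \mathrm e^2qb\,\Bigl(\bar x^2+\sum_kx_k^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $y\in\{\bar x^2,2\bar x^2,\dots,T\bar x^2\}$, stop the martingale just before $\sum x_k^2$ exceeds $y$. Its square function is at most $\sqrt y\max_k|Z_k|$, and $\|\max_k|Z_k|\|_{L^q}\le T^{1/q}b\le\mathrm eb$. By Burkholder's inequality \cite{burkholder}, the $L^q$ norm of a martingale is at most $q-1$ times that of its square function. Markov's inequality then bounds the stopped sum by $\mathrm e^2qb\sqrt y$, except with probability $\mathrm e^{-q}$. Take a union bound and use the smallest $y\ge\sum x_k^2$.
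\end{proof}

\begin{lemma}\label{lem:rec}
Let $\alpha\in(0,1]$ and $b\ge0$. Suppose that the nonnegative numbers $u_0,\dots,u_T$ satisfy
\[
u_l\le u_k-\alpha\sum_{i=k}^{l-1}(u_i-b)+b\qquad\text{for all }k<l .
\]
Then $u_l\le u_0+3b$ and $u_l\le4^{-\lfloor\alpha l/5\rfloor}u_0+9b$ for every $l$.
\end{lemma}

\begin{proof}
If $u_i>b$ for all $i\in[k,l)$, then $u_l\le u_k+b$. Otherwise, apply the hypothesis from the last such index with $u_i\le b$ to get $u_l\le3b$. Hence $u_l\le u_k+3b$ whenever $k\le l$.

Let $t=\lceil4/\alpha\rceil\le5/\alpha$. Since $u_{k+t}\ge0$, some $i\in[k,k+t)$ has $u_i\le b+(u_k+b)/4$. Therefore $u_{k+t}\le u_k/4+17b/4$. By induction $u_{it}\le4^{-i}u_0+6b$, and the first part covers the remaining indices.
\end{proof}

\section{Proofs of Main Results}

Throughout this appendix, $\nu_0$ is taken as large as needed.

\subsection*{Normalization}

Let $f$ be a smooth, compactly supported function on $\R^{m\times n}$ that equals $j$ on a neighborhood of $\Sset$. Replace the oracle by one that returns $f(F)+\zeta$, where for $F\notin\Sset$ the noise has the law that it has at $F_*$. The bounds in Definition \ref{def:oracle} now hold for all $F$. We will show that, with probability at least $1-\delta$, the modified run makes no query outside $\Sset$. On that event it coincides with the original run.

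Fix a stage, drop its index from $(p,\tau)$, and write $\bU=(U_1,U_2)$. Define
\begin{gather*}
X=\kappa^{-1/4}K_1C,\qquad Y=\kappa^{-1/4}K_2,\qquad S_1=X^\top X,\qquad S_2=YY^\top,\qquad \Lambda=C^\top C,\\
V=U_1C,\qquad U=U_2,\qquad D=UX+YV,\qquad N=UV/\sqrt\kappa,\qquad \beta=\sqrt{p/\kappa},
\end{gather*}
and $z=(\hat J_+-\hat J_-)/2$. Then $F=\sqrt\kappa\,YX$, and the queried state gains are
\[
F_\pm=\sqrt\kappa\,(Y\pm\beta U)(X\pm\beta V)=F\pm\sqrt p\,D+pN .
\]
A step gives $X^+=X-\tau\beta zV$ and $Y^+=Y-\tau\beta zU$, so that
\begin{equation}\label{eq:updates}
\begin{aligned}
F^+&=F-\tau\sqrt p\,zD+\tau^2p\,z^2N,\\
S_1^+&=S_1-\tau\beta z\,(X^\top V+V^\top X)+\tau^2\beta^2z^2\,V^\top V,\\
S_2^+&=S_2-\tau\beta z\,(UY^\top+YU^\top)+\tau^2\beta^2z^2\,UU^\top .
\end{aligned}
\end{equation}
Set
\begin{equation}\label{eq:H}
H_1=2\tr(R)\,L_*,\qquad H_2=2\tr(L_y)\,R,\qquad S_i^*=\tfrac14\sigma^2H_i^{-1}.
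\end{equation}
By \eqref{eq:chi}, $\lambda_{\min}(L_*)\le\tr L_y\le\tr L_*$. Hence all eigenvalues of $H_i$ and $S_i^*$ are $\asymp1$.

\subsection*{Estimates for one step}

Here $\E$ is the expectation conditional on the past. We write $Z=O_*(x)$ if the conditional $L^q$ norm of $Z$ is $O(q^ax)$ for all $q\ge2$, with an absolute exponent $a$. Such bounds are preserved by centering, and they multiply by H\"older's inequality. Define
\[
\Loss=\E f(F_+),\qquad g=\E\nabla f(F_+),\qquad \Gamma=\E[z\bU],\qquad \Gamma^0=\sqrt p\,\bigl(Y^\top\nabla j(F)C^\top,\ \nabla j(F)X^\top\bigr).
\]
The smoothed cost $\Loss$ is a function of the weights, and $\Loss^+$ denotes its value after the step.

\begin{lemma}\label{lem:step}
Suppose that $F\in\Sset$ and that $\|S_1\|$ and $\|S_2\|$ are at most a plant constant. Let $\omega=|g|/p+\sqrt p$. Then the following hold.
\begin{enumerate}
\item[(a)] $\Loss=j(F)+O(p)$, $g=\nabla j(F)+O(p)$, and $|F-F_*|\lesssim|g|+p$.
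\item[(b)] $\Gamma=\sqrt p\,\bigl((Y^\top g+O(p/\sqrt\kappa))C^\top,\ gX^\top+O(p/\sqrt\kappa)\bigr)$. In particular, $|\Gamma|+|\Gamma^0|\lesssim\sqrt p$ and $|\Gamma-\Gamma^0|\lesssim p^{3/2}$.
\item[(c)] $\Loss^+-\Loss=-\tau z\langle\Gamma,\bU\rangle+O_*(\tau^2p)$ and $f(F^+)-f(F)=-\tau z\langle\Gamma^0,\bU\rangle+O_*(\tau^2p)$.
\item[(d)] The terms in \eqref{eq:updates} satisfy
\begin{align*}
\E[zX^\top V]&=\beta p\,(S_1H_1+O(\omega))\Lambda, & \E[z^2V^\top V]&=\kappa\,C^\top\bigl(\tfrac12\sigma^2I+O(\omega)\bigr)C,\\
\E[zUY^\top]&=\beta p\,(H_2S_2+O(\omega)), & \E[z^2UU^\top]&=\kappa\bigl(\tfrac12\sigma^2I+O(\omega)\bigr).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $UX$, $YV$, $X^\top U_1$ and $UY^\top$ have fixed size and Gaussian entries of bounded variance, so they are $O_*(1)$. Each entry of $UV$ is a sum of $\kappa$ independent centered products of Gaussians, so $N=O_*(1)$. Also $U_1^\top U_1$ and $UU^\top$ are $O_*(\kappa)$, and $z=O_*(1)$ because $f$ is bounded.

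(a) The difference $F_+-F$ is centered and is $O_*(\sqrt p)$. Taylor's formula gives the first two claims, and the third follows from \eqref{eq:pl}.

(b) Changing the sign of $\bU$ exchanges $F_+$ and $F_-$, so $\Gamma=\E[f(F_+)\bU]$. Gaussian integration by parts gives its two components:
\begin{equation}\label{eq:stein}
\Gamma_1=\sqrt p\,\E\bigl[(Y+\beta U)^\top\nabla f(F_+)\bigr]C^\top,\qquad \Gamma_2=\sqrt p\,\E\bigl[\nabla f(F_+)(X+\beta V)^\top\bigr].
\end{equation}
The entries of $\bU$ are orthonormal and centered. By Bessel's inequality, with no dependence on $\kappa$,
\[
\bigl|\E[U^\top\nabla f(F_+)]\bigr|+\bigl|\E[\nabla f(F_+)V^\top]\bigr|\lesssim\|\nabla f(F_+)-\nabla f(F)\|_{L^2}\lesssim\sqrt p .
\]
Since $\beta\sqrt p=p/\sqrt\kappa$, this proves (b).

(c) The second formula is Taylor's formula applied to the first line of \eqref{eq:updates}. For the first, let $(U',V')$ be an independent copy of $(U,V)$, and put $X'=X+\beta V'$, $Y'=Y+\beta U'$ and $F'=\sqrt\kappa\,Y'X'$. Then $\Loss$ is the average of $f(F')$ over $(U',V')$, and $\Loss^+$ is the average of
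\[
f\bigl(F'-\tau\sqrt p\,zD'+\tau^2p\,z^2N\bigr),\qquad D'=UX'+Y'V=D+\beta(UV'+U'V)=O_*(1).
\]
This expression equals $f(F')-\tau\sqrt p\,z\langle\nabla f(F'),D'\rangle+O_*(\tau^2p)$. By \eqref{eq:stein}, the average of $\sqrt p\,\langle\nabla f(F'),D'\rangle$ is $\langle\Gamma,\bU\rangle$.

(d) From \eqref{eq:stein} and $YX=F/\sqrt\kappa$ we obtain the exact identities
\[
\E[zX^\top V]=\beta\,\E\bigl[(F+\sqrt p\,UX)^\top\nabla f(F_+)\bigr]\Lambda,\qquad \E[zUY^\top]=\beta\,\E\bigl[\nabla f(F_+)(F+\sqrt p\,YV)^\top\bigr].
\]
The contributions of $F$ to the expectations on the right are $F^\top g$ and $gF^\top$, which are $O(p\omega)$. For the other contributions, \eqref{eq:hess} gives
\[
\nabla f(F_+)=\nabla f(F)+2\sqrt p\,R(UX+YV)L_*+O_*\bigl(\sqrt p\,|F-F_*|+p\bigr).
\]
The matrices $U$ and $V$ are independent and centered, with $\E[U^\top RU]=\tr(R)I$ and $\E[VL_*V^\top]=\tr(L_y)I$. These contributions are therefore $pS_1H_1$ and $pH_2S_2$, up to $O(p|F-F_*|+p^{3/2})=O(p\omega)$.

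Finally, the two noises are independent given $\bU$, so
\[
\E[z^2\mid\bU]=\tfrac14\bigl(f(F_+)-f(F_-)\bigr)^2+\tfrac12\sigma^2+O\bigl(|F_+-F_*|+|F_--F_*|\bigr)=\tfrac12\sigma^2+O_*(\omega).
\]
Multiply by $U_1^\top U_1$ or by $UU^\top$, each of which has mean $\kappa I$, and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\textbf{Step 1: reference trajectories and a stopping time.} Let $\gamma=\tau_1^2p_1=\nu^{-16}\chi^{-2}$, and define
\begin{align*}
\bar S_1(k)&=S_1^*+(I-\gamma\Lambda H_1)^k\,(S_1(0)-S_1^*)\,(I-\gamma H_1\Lambda)^k,\\
\bar S_2(k)&=S_2^*+(I-\gamma H_2)^k\,(S_2(0)-S_2^*)\,(I-\gamma H_2)^k .
\end{align*}
Let $o_i$ be orthonormal eigenvectors of $H_1^{1/2}\Lambda H_1^{1/2}$, with eigenvalues $\lambda_i$, so that $1/\chi\lesssim\lambda_i\lesssim1$. The vectors $v_i=H_1^{1/2}o_i$ form a basis whose matrix and inverse matrix are $O(1)$, and
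\begin{equation}\label{eq:basis}
H_1\Lambda v_i=\lambda_iv_i,\qquad |\Lambda v_i|\lesssim\lambda_i,\qquad |Cv_i|^2=\lambda_i .
\end{equation}
With \eqref{eq:init}, this gives $\|\bar S_1(k)\|\lesssim1$. The matrix $M=(I-\gamma H_2)^k$ commutes with $S_2^*$, so $\bar S_2(k)=MS_2(0)M+(I-M^2)S_2^*$ has eigenvalues $\asymp1$. Choose a plant constant $c_1$ such that $\|\bar S_1(k)\|\le c_1/2$ for all $k$, and such that the eigenvalues of $\bar S_2(k)$, $S_1^*$ and $S_2^*$ lie in $[2/c_1,c_1/2]$.

Let $k_*$ be the first time at which one of the following fails:
\begin{equation}\label{eq:region}
j(F_k)\le J_0+\tfrac12,\qquad S_1(k)\preceq c_1I,\qquad c_1^{-1}I\preceq S_2(k)\preceq c_1I,\qquad S_1(k)\succeq c_1^{-1}I\ \text{ if }k\ge T_1 .
\end{equation}
Then $k_*>0$, and Lemma \ref{lem:step} applies at every step $k<k_*$. All increments below are set to zero for $k\ge k_*$.

\textbf{Step 2: the good event.} Let $T=T_1+T_2$. The argument uses $O(T)$ variables of the form $O_*(x)$. It also uses $O(T^2)$ martingale sums over deterministic intervals, whose terms $d_k$, including deterministic weights, are $O_*(x_k)$ with $x_k\le\bar x$. Apply Markov's inequality and Lemma \ref{lem:mart} with $q\asymp\log(T/\delta)\lesssim\log\nu+\log(\chi/(\varepsilon\delta))$. If $c_0$ and $\nu_0$ are large, the resulting factors are at most $\sqrt\nu$. Thus, with probability at least $1-\delta$, each of these variables has size at most $\sqrt\nu\,x$, and each of these sums satisfies
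\begin{equation}\label{eq:good}
\Bigl|\sum d_k\Bigr|\le\sqrt\nu\,\Bigl(\bar x^2+\sum x_k^2\Bigr)^{1/2}.
\end{equation}
The rest of the proof takes place on this event.

For $k<k_*$, both queries and the next iterate are within $O(\sqrt{\nu p})=O(\nu^{-1/2})$ of $F_k$. The compact set $\{j\le J_0+\frac12\}$ lies in the interior of $\Sset$, so all three belong to $\Sset$. Item 1 will therefore follow once we show that $k_*>T$.

\textbf{Step 3: the gradient is small on average in the first stage.} In Steps 3 to 5 we take $(p,\tau)=(p_1,\tau_1)$, so that $\tau\kappa=p$, and all times lie in $[0,\min(k_*,T_1)]$. The variable $\tau z\langle\Gamma,\bU\rangle$ has mean $\tau|\Gamma|^2$ and is $O_*(\tau|\Gamma|)$. Summing Lemma \ref{lem:step}(c), and using \eqref{eq:good} and Young's inequality, we get for $k<l$
\begin{equation}\label{eq:descent}
\Loss_l-\Loss_k\le-\frac\tau2\sum_{i=k}^{l-1}|\Gamma_i|^2+O(\nu\tau)+\nu\tau^2p\,(l-k).
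\end{equation}
Here and below, the subscript on $\Gamma$ is the time index. Since $S_2\succeq c_1^{-1}I$ and $\|C^{-1}\|^2\le\chi$, the first component in Lemma \ref{lem:step}(b) gives
\begin{equation}\label{eq:g}
|g|^2\lesssim\frac\chi p\,|\Gamma|^2+\tau p .
\end{equation}
The function $\Loss$ is bounded. On an interval of length at most $1/\gamma=1/(\tau^2p)$, inequality \eqref{eq:descent} therefore yields $\tau\sum|\Gamma_i|^2\lesssim\nu$. By \eqref{eq:g}, $\gamma\sum|g_i|^2\lesssim\nu\chi\tau+\tau p\lesssim\nu^{-6}$. The Cauchy--Schwarz inequality and $p=\nu^{-2}$ give
\begin{equation}\label{eq:window}
\gamma\sum_i\omega_i\lesssim1/\nu\qquad\text{on every interval of length at most }1/\gamma .
\end{equation}
This includes the initial interval, during which the gain may be far from optimal.

\textbf{Step 4: the Gram matrices follow the reference trajectories.} In the first stage, $\tau\beta^2p=\tau^2\beta^2\kappa=\gamma$ and $\tau\beta=\sqrt{\gamma/\kappa}$. Also $S_1^*H_1=\frac14\sigma^2I$. Put $\Delta=S_1-S_1^*$. By \eqref{eq:updates} and Lemma \ref{lem:step}(d),
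\[
\E\Delta^+=\Delta-\gamma(\Delta H_1\Lambda+\Lambda H_1\Delta)+\gamma\bigl(E\Lambda+\Lambda E^\top+C^\top E'C\bigr),\qquad |E|+|E'|\lesssim\omega .
\]
Every error term carries a factor $\Lambda$ or two factors $C$. This is what makes the next estimate uniform in $\chi$.

Fix indices $i,i'$, and let
\[
s_k=v_i^\top\Delta(k)v_{i'},\qquad \alpha=1-(1-\gamma\lambda_i)(1-\gamma\lambda_{i'})\asymp\gamma(\lambda_i+\lambda_{i'}).
\]
By \eqref{eq:basis},
\begin{equation}\label{eq:scalar}
s_{k+1}=(1-\alpha)s_k+\alpha\,O(\omega_k)+d_k,
\end{equation}
where $d_k$ is a martingale difference. The term $\gamma^2\lambda_i\lambda_{i'}s_k$ has been absorbed in the error, because $\gamma\le\sqrt p\le\omega_k$. From \eqref{eq:updates} and \eqref{eq:basis},
\[
d_k=O_*\Bigl(\sqrt{\gamma/\kappa}\,\bigl(\sqrt{\lambda_i}+\sqrt{\lambda_{i'}}\bigr)+\gamma\sqrt{\lambda_i\lambda_{i'}}\Bigr)=O_*\bigl(\sqrt{\alpha/\kappa}\bigr),
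\]
where we used $\alpha\kappa\lesssim\gamma\kappa\le1$.

Now solve \eqref{eq:scalar}. By \eqref{eq:good}, the sum $\sum_{l<k}(1-\alpha)^{k-1-l}d_l$ is $O(\sqrt{\nu/\kappa})=O(\nu^{-2})$. For the remaining error, split the past into blocks of length $1/\gamma$, counted backwards from $k$. Then \eqref{eq:window} and $\alpha\lesssim\gamma$ give
\[
\sum_{l<k}\alpha(1-\alpha)^{k-1-l}\omega_l\lesssim\frac{\alpha}{\gamma\nu}\sum_{t\ge0}\mathrm e^{-t\alpha/\gamma}\le\frac{1+\alpha/\gamma}{\nu}\lesssim\frac1\nu .
\]
Hence $s_k=(1-\alpha)^ks_0+O(1/\nu)$. The same argument applies to $S_2$, with $H_2$ in place of $H_1$ and the identity in place of $C$ and $\Lambda$. We conclude that
\begin{equation}\label{eq:track}
S_1(k)=\bar S_1(k)+O(1/\nu),\qquad S_2(k)=\bar S_2(k)+O(1/\nu)\qquad\text{for }k\le\min(k_*,T_1).
\end{equation}
Since $\gamma T_1/\chi=\nu$, we also have $\bar S_i(T_1)=S_i^*+O(1/\nu)$. By the choice of $c_1$, none of the matrix conditions in \eqref{eq:region} fails at a time $k\le\min(k_*,T_1)$.

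\textbf{Step 5: the cost stays bounded in the first stage.} Let $u_k=j(F_k)-J_*$. By Steps 2 and 4, Lemma \ref{lem:step}(a) holds up to and including time $\min(k_*,T_1)$. Together with \eqref{eq:pl} and \eqref{eq:g}, it gives $u_k\lesssim(\chi/p)|\Gamma_k|^2+p^2$. Substitute this and $\Loss_k=J_*+u_k+O(p)$ into \eqref{eq:descent}. Since $\nu\chi\tau\le p$, the hypothesis of Lemma \ref{lem:rec} holds with $\alpha\asymp\tau p/\chi$ and $b=O(p)$. Thus $j(F_k)\le J_0+O(p)<J_0+\frac12$. It follows that $k_*>T_1$ and
\begin{equation}\label{eq:end1}
S_i(T_1)=S_i^*+O(1/\nu),\qquad j(F_{T_1})\le J_0+O(\nu^{-2}).
\end{equation}

\textbf{Step 6: the second stage.} Now take $(p,\tau)=(p_2,\tau_2)$, so that $T_2\asymp\nu/(\tau p)$, and let all times lie in $[T_1,\min(k_*,T)]$. Since $g$ is bounded, $p\omega=O(1)$. By \eqref{eq:updates} and Lemma \ref{lem:step}(d), the increments of $S_1$ and $S_2$ have mean $O(\tau\beta^2+\tau^2p)$ and are $O_*(\tau\beta+\tau^2p)$. Their total change is therefore at most a plant constant times
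\[
T_2\,\tau p\,(\kappa^{-1}+\tau)+\sqrt{\nu T_2}\,(\tau\beta+\tau^2p)\lesssim\nu(\kappa^{-1}+\tau)+\nu\sqrt\tau\,(\kappa^{-1/2}+\tau\sqrt p)\lesssim1/\nu .
\]
By \eqref{eq:end1}, $S_i(k)=S_i^*+O(1/\nu)$ throughout, and again no matrix condition in \eqref{eq:region} fails.

The first layer is now well conditioned. From $S_1\succeq c_1^{-1}I$ and \eqref{eq:pl},
\[
|\Gamma^0_k|^2\ge p\,|\nabla j(F_k)X_k^\top|^2\gtrsim p\,u_k,
\]
with no factor $\chi$. By Lemma \ref{lem:step}(b), the mean of $z\langle\Gamma^0,\bU\rangle$ is $\langle\Gamma^0,\Gamma\rangle\ge\frac12|\Gamma^0|^2-O(p^3)$. Summing the second formula of Lemma \ref{lem:step}(c), as in \eqref{eq:descent}, we obtain
\[
u_l-u_k\le-\frac\tau4\sum_{i=k}^{l-1}|\Gamma_i^0|^2+O(\nu\tau)+O(\nu\tau^2p+\tau p^3)\,(l-k).
\]
Lemma \ref{lem:rec} applies with $\alpha\asymp\tau p$ and $b=O(\nu\tau+p^2)=O(\varepsilon/\nu)$. Its first conclusion and \eqref{eq:end1} give $j(F_k)<J_0+\frac12$. Hence $k_*>T$, which proves item 1. Since $\alpha T_2\gtrsim\nu\ge\nu_0\log(1/\varepsilon)$, its second conclusion gives $u_T\le\varepsilon$, which is item 2.

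Finally, the eigenvalues of $S_i^*$ are $\asymp1$, so $(1-c/\nu)S_i^*\preceq S_i(k)\preceq(1+c/\nu)S_i^*$ during the second stage, for a plant constant $c<\nu_0$. Item 3 follows from $K_1^\top K_1=\sqrt\kappa\,C^{-\top}S_1C^{-1}$, $K_2K_2^\top=\sqrt\kappa\,S_2$ and \eqref{eq:H}. \qed

\subsection*{Proof of Corollary \ref{cor:newton}}

Let $\mathcal P_*[G]=GG_1+G_2G$. By item 3, $(1-c/\nu)\mathcal P_*\preceq\mathcal P\preceq(1+c/\nu)\mathcal P_*$ as self-adjoint operators. By \eqref{eq:hess},
\[
\mathcal P_*\mathcal H[E]=\frac{\sigma^2\sqrt\kappa}{4}\Bigl(\frac{RE}{\tr R}+\frac{EL_y}{\tr L_y}\Bigr).
\]
The operator in parentheses has its eigenvalues between $\lambda_{\min}(R)/\tr R$ and $1+\lambda_{\max}(R)/\tr R$. The claim follows because $\mathcal P\mathcal H$ is similar to $\mathcal H^{1/2}\mathcal P\mathcal H^{1/2}$. \qed

\section{Proofs for the Two-State Example}

\textbf{Derivation of \eqref{eq:gap}.} The matrix $P=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ is the stabilizing solution of $A^\top P+PA-PBB^\top P+Q=0$, so $F_*=-B^\top P=[-1\ \ {-1}]$. For $F=F_*+[e\ \ w]$, the Lyapunov equation gives
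\[
(L_F)_{22}=1,\qquad (L_F)_{12}=\frac{w}{2-e},\qquad (L_F)_{11}=\frac{1+(w-1)(L_F)_{12}}{1-e}.
\]
Completing the square in the cost gives $j(F)-J_*=(F-F_*)L_F(F-F_*)^\top$, and substitution yields \eqref{eq:gap}.

\subsection*{Proof of Theorem \ref{thm:lower}}

In this proof $\Sset=\{j\le\bar J\}$, and constants depend only on $\sigma$ and $\bar J$. Call a run \emph{successful} if all its iterates and queries lie in $\Sset$ and its last iterate is $\varepsilon$-optimal. By \eqref{eq:pl}, success implies
\begin{equation}\label{eq:success}
|w_T|\le c_2\sqrt\varepsilon
\end{equation}
for a constant $c_2$.

\textbf{Step 1: reductions.} On $\Sset$, the coordinate $e$ ranges over a compact subset of $(-\infty,1)$. By \eqref{eq:gap}, $j$ agrees on $\Sset$ with a function
\[
f(e,w)=a(e)+\tfrac12h(e)w^2-b(e)w,
\]
where $a,h,b$ are smooth and bounded on $\R$, $0<h_0\le h\le h_1$, and $b(e)\gtrsim\min(1,e^2)$. Replacing $j$ by $f$ in the oracle does not change the probability of success. With $\bU=[U^{(1)}\ \ U^{(2)}]$, a step is
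\[
e_{k+1}=e_k-\frac{\eta_k}{r_k}\,zU^{(1)},\qquad w_{k+1}=w_k-\frac{\eta_k}{r_k\sqrt\chi}\,zU^{(2)} .
\]

The first coordinates of the two queries differ by $2r_k|U^{(1)}|$. Given $\bU$ and the past, $z$ is Gaussian with variance $\sigma^2/2$. Since $\Sset$ is bounded, there is a constant $c_3$ such that the run fails with probability at least $1/2$ if some step has $r_k>c_3$ or $\eta_k/r_k>c_3$. We may therefore assume that $r_k\le c_3$ and $\eta_k\le c_3^2$ for all $k$.

\textbf{Step 2: the weakly measured coordinate.} Put $\theta_k=\eta_k/\chi$ and $v_k=\eta_k^2/(\chi r_k^2)$. As long as the iterates have stayed in $\Sset$, Gaussian integration by parts gives
\begin{equation}\label{eq:weak}
w_{k+1}=(1-\theta_k\bar h_k)w_k+\theta_k\bar b_k+\xi_k,
\end{equation}
where
\[
\bar h_k=\E\,h(e_k+r_kU^{(1)})\in[h_0,h_1],\qquad \bar b_k=\E\,b(e_k+r_kU^{(1)})\gtrsim r_k^2 .
\]
The last bound holds because $|e_k+r_kU^{(1)}|\ge r_k$ with probability at least $\mathbb P(U^{(1)}\ge1)$. The martingale difference $\xi_k$ satisfies $\E\xi_k^2\ge\sigma^2v_k/2$ and $\E\xi_k^4\lesssim v_k^2$, conditionally on the past. Once an iterate has left $\Sset$, set $\bar h_k=h_0$ and let $\xi_k$ be independent $\mathcal N(0,\sigma^2v_k)$ variables, so that these moment bounds hold at all times.

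\textbf{Step 3: blocks.} Let $\bar\theta=1/(4h_1)$, and take $\chi_0\ge c_3^2/\bar\theta$, so that $\theta_k\le\bar\theta$. Going backwards from $T$, divide the steps into \emph{full} blocks with $\sum\theta_k\in[\bar\theta,2\bar\theta]$, and at most one initial block with a smaller sum. The blocks are deterministic. For a block $[s,t)$, define
\[
\Pi_k=\prod_{l=s}^{k-1}(1-\theta_l\bar h_l)\in[\tfrac12,1],\qquad Z=\sum_{k=s}^{t-1}\frac{\xi_k}{\Pi_{k+1}},\qquad d=\sum_{k=s}^{t-1}\theta_kr_k^2,\qquad v=\sum_{k=s}^{t-1}v_k .
\]
The factor $\Pi_{k+1}$ is known before step $k$. Conditionally on the past at time $s$, the sum $Z$ is therefore centered, with $\E Z^2\asymp v$ and, by Burkholder's inequality, $\E Z^4\lesssim v^2$. H\"older's inequality gives $\E\max(Z,0)=\frac12\E|Z|\gtrsim\sqrt v$. By the Paley--Zygmund inequality, there is a constant $c_4\in(0,1)$ such that $Z\ge c_4\sqrt v$ with conditional probability at least $c_4$. Call the block \emph{positive} when this happens.

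On a successful run, \eqref{eq:weak} shows that every positive block satisfies
\begin{equation}\label{eq:block}
w_t\ge\Pi_t\bigl(w_s+c_5(d+\sqrt v)\bigr)
\end{equation}
for a constant $c_5>0$. On a full block, $\Pi_t\le\mathrm e^{-h_0\bar\theta}$.

\textbf{Step 4: conclusion.} Let $\ell=\lceil c_6\log(1/\varepsilon)\rceil$. Consider the event $\mathcal E$ that the last $\ell+1$ blocks are positive, or all blocks if there are fewer. Its probability is at least $c_4^{\ell+1}$, which exceeds $\varepsilon^{q_*}$ for a suitable $q_*\ge1$ and all $\varepsilon\le1/2$. We show that no run in $\mathcal E$ is successful.

Suppose that one is. If there is no full block, then $w_0=1$ and \eqref{eq:block} give $w_T\ge1/2$, which contradicts \eqref{eq:success} for small $\varepsilon$. Otherwise the last block $[s,T)$ is full.

We claim that $w_s\ge-\varepsilon$. If $\mathcal E$ covers all blocks, then \eqref{eq:block} gives $w_s\ge0$ by induction from $w_0=1$. If not, the last block is preceded by $\ell$ positive full blocks. Each of them multiplies the negative part of $w$ by at most $\mathrm e^{-h_0\bar\theta}$. Since $w$ is bounded on $\Sset$, the claim holds when $c_6$ is large.

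On the last block, the identity $\theta_k^3=(\theta_kr_k^2)\,v_k/\chi$ and H\"older's inequality give
\[
\bar\theta^{\,3}\le\Bigl(\sum_k\theta_k\Bigr)^3\le\frac{d\,v\,T}{\chi}\le\frac{(d+\sqrt v)^3\,T}{\chi}.
\]
Since $T\le c_*\chi\varepsilon^{-3/2}$, it follows that $d+\sqrt v\ge\bar\theta c_*^{-1/3}\sqrt\varepsilon$. For small $c_*$, inequality \eqref{eq:block} now yields
\[
w_T\ge\tfrac12\bigl(c_5\bar\theta c_*^{-1/3}\sqrt\varepsilon-\varepsilon\bigr)>c_2\sqrt\varepsilon,
\]
which contradicts \eqref{eq:success}. \qed

\subsection*{Proof of Corollary \ref{cor:sep}}

In \eqref{eq:plant} only $C$ depends on $\chi$, and $K^0C=[-1\ \ 0]$. Hence the plant constants, with $J_0=J(K^0)$, do not depend on $\chi$. Apply Theorem \ref{thm:main} with the initialization \eqref{eq:example-init} and $\delta=\varepsilon^{q_*+1}$, and note that $\chi^3\le\varepsilon^{-3/2}$. The lower bound is Theorem \ref{thm:lower}. \qed

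\end{document}
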